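# Reducing Oblivious Matching on Graphs of Large Odd Girth to the Bipartite Case via Interpolation on the Double Cover

Claude

*Autonomous unpublished manuscript*

We prove that the gap between general and bipartite graphs in the (non-adaptive) oblivious matching problem is caused only by short odd cycles. As $g$ grows, the optimal performance ratio on graphs with no odd cycle shorter than $g$ converges to the optimal ratio on bipartite graphs, in both the unweighted and the node-weighted case. In the unweighted case, the same holds individually for Ranking, MRG, RDO and fully online Ranking, with error $O(g^{-1/3})$. In particular, Ranking has ratio at least $0.696-O(g^{-1/3})$ on these graphs; the previous bound was $0.615$, for $g\ge129$.

The proof rests on a new structural property of greedy matching on bipartite graphs. After a small random fraction of one side is deleted, the effects of inserting two distant nodes are nearly additive in expectation, for every probing order and with no bound on the degrees.

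By a separate counting argument, we show that as $g\to\infty$ the best ratio of weighted Ranking tends to exactly $1-1/e$. Combined with a computer-assisted bipartite bound of Peng and Tang, the same argument gives $0.698-O(1/g)$ for edge weights.

Additional Key Words and Phrases: Oblivious algorithms, ranking, weighted matching, odd girth, double cover

## 1 INTRODUCTION

We study how the performance of randomized greedy matching depends on the odd cycles of the input. The *odd girth* of a graph is the length of its shortest odd cycle, and is infinite for a bipartite graph. We use the model of Chan, Chen and Wu (2018).

**Oblivious Matching Problem.** An algorithm is given a node set $V$ with non-negative weights $w$. It is not given the edges of the graph $G=(V,E)$, nor a bipartition if there is one. It outputs a random list of all pairs of nodes. The pairs are *probed* in this order, and a probed pair joins the matching if it is an edge and neither end is matched yet. The *performance ratio* is the expected weight of the matched nodes divided by the largest weight covered by a matching, in the worst case over the inputs considered.

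**Seeded Algorithms.** In a *seeded algorithm*, each node $v$ draws an independent seed $s_v$, and each pair $uv$ receives a time $t_{uv}(s_u,s_v)$ in some totally ordered set. Pairs are probed by increasing time, and ties are broken by a fixed order. The seed distributions and the functions $t_{uv}$ may depend on additional shared randomness. The standard algorithms are all of this form.

- *Ranking* gives each node a uniform rank in $[0,1]$ and probes pairs in the induced lexicographic order.
- *Weighted Ranking* instead sorts nodes by decreasing adjusted weight $\varphi(s_v)w_v$, where $s_v$ is uniform in $[0,1]$ and the adjustment function $\varphi$ is non-increasing.
- *Random Decision Order* (RDO) visits the nodes in random order. Each takes its first available neighbor in an arbitrary fixed preference order.
- *Modified Randomized Greedy* (MRG) is RDO with independent, uniformly random preference orders.
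- *Fully online Ranking* visits the nodes in an adversarial order of deadlines. Each takes its available neighbor of smallest random rank.

### 1.1 Background of the Problem

**Uniform Weight.** On bipartite graphs, the ratio of Ranking lies between $0.696$ (Mahdian and Yan 2011) and $0.727$ (Karande et al. 2011). RDO and MRG achieve at least $0.639$ (Tang et al. 2023). Fully online Ranking achieves exactly $\Omega\approx0.567$, the solution of $\Omega e^{\Omega}=1$ (Huang et al. 2019, 2020).

Much less is known on general graphs. Aronson et al. (1995) first exceeded $0.5$, using MRG. The bound for Ranking rose from $0.523$ (Chan et al. 2014) through $0.526$ (Chan, Chen and Wu 2018) and $0.546$ (Derakhshan et al. 2026) to $0.560$ (Derakhshan and Yu 2026). The bound for RDO and MRG is $0.531$ (Tang et al. 2023), and that for fully online Ranking is $0.539$ (Derakhshan and Yu 2026).

**General Weights.** Weighted Ranking achieves $1-1/e$ on bipartite graphs (Aggarwal et al. 2011; Devanur et al. 2013). Chan, Chen and Wu (2018) obtained $0.5015$ on general graphs. When weights are placed on pairs instead of nodes, the bounds are $0.698$ on bipartite graphs (Peng and Tang 2026) and $0.5014$ on general graphs (Tang et al. 2023).

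**Large Odd Girth.** The closest work is that of Derakhshan and Yu (2026), who began the study of Ranking by odd girth. Using a factor-revealing LP, they proved the unweighted ratios $0.562$, $0.570$ and $0.615$ for odd girth at least $5$, $7$ and $129$, respectively. These remain well below the bipartite guarantee.

### 1.2 Our Contribution and Results

Chan, Chen and Wu (2018) explain why general graphs are difficult: promoting a node can hurt its own optimal partner, through an odd cycle. We show that long odd cycles have a vanishing effect. Three obstacles have to be overcome.

— *Why not delete a few nodes to make the graph bipartite?* Graphs of arbitrarily large girth can have only tiny independent sets (Erdős 1959), so almost all nodes might have to be deleted.

— *Why not use locality?* Greedy matching is known to be local when degrees are bounded and the edge order is random (Gamarnik and Goldberg 2010). Here degrees are unbounded, and the order can be largely adversarial. Inserting one node can change the matching along an arbitrarily long path.

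— *Why not adapt a bipartite analysis?* This recovers only the constant that the analysis proves. The true bipartite ratios of Ranking, RDO and MRG are unknown, and so is the optimal ratio.

**Interpolating on the Double Cover.** The *double cover* $\widehat G$ has two copies $v_L,v_R$ of each node $v$, both of weight $w_v$. For each edge $uv$ it has the edges $u_Lv_R$ and $v_Lu_R$. A seeded algorithm *lifts* to $\widehat G$: the two copies of a node draw independent seeds, and each edge uses the time function of its projection.

If the two copies drew the same seed instead, we would see two copies of the run on $G$. We move from equal to independent seeds gradually. The rate of change is governed by the interplay between $v_L$ and $v_R$, which are far apart when the odd girth is large.

**Masking a Long Alternating Path.** To bound this interplay, we delete a small random fraction of one side. A long alternating path then has to skip many deleted nodes. At each skip, the expected interplay equals, up to sign, the influence of the skipped node on a bounded quantity. The squares of these influences have bounded expected sum, so the interplay is small (Lemma 3.1).

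Below, $M(G)$ is the matching found on $G$, and $w(M)$ is the weight of the nodes covered by $M$. We write $\nu(G)$ for the largest size of a matching and $w_{\max}$ for the largest weight.

**Theorem 1.1 (Double Cover).** *For every seeded algorithm and every node-weighted graph $G$ of odd girth at least $g$, the algorithm on $G$ and its lift on $\widehat G$ satisfy*
$$\Big|\mathbb E\,w(M(G))-\tfrac12\,\mathbb E\,w(M(\widehat G))\Big|\le192\,w_{\max}\,\nu(G)\,g^{-1/3}.$$

**Theorem 1.2 (Individual Algorithms).** *Consider unweighted Ranking, MRG, RDO or fully online Ranking, and let $\rho$ be its ratio on bipartite graphs.*

*(a) Its ratio on graphs of odd girth at least $g$ lies between $\rho-96g^{-1/3}$ and $\rho$.*

*(b) If its ratio on an arbitrary graph $G$ is at most $\rho-\delta$ for some $\delta>0$, then $G$ contains at least $c\,\delta^4\nu(G)$ node-disjoint odd cycles of length $O(\delta^{-3})$, where $c>0$ is an absolute constant.*

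Thus the limiting ratio is at least $0.696$ for Ranking, at least $0.639$ for MRG and RDO, and exactly $\Omega$ for fully online Ranking.

Let $\beta_g$ be the infimum, over all $(V,w)$, of the best ratio of any oblivious algorithm on graphs of odd girth at least $g$. Let $\beta_\infty$ be the same quantity for bipartite graphs. A superscript $U$ denotes the unweighted case.

**Theorem 1.3 (Optimal Ratio).** *We have $\beta^U_\infty-96g^{-1/3}\le\beta^U_g\le\beta^U_\infty$. For arbitrary node weights, as $g\to\infty$,*
$$\beta_\infty-O\Big(\frac{\log\log g}{\log g}\Big)\le\beta_g\le\beta_\infty.$$

**Explicit Ratios with Weights.** Two specific bipartite analyses transfer with the smaller error $O(1/g)$, by a direct count.

**Theorem 1.4 (Weighted Ranking).** *Let $k\ge1$ be an integer and $\gamma=1+1/k$. On node-weighted graphs of odd girth at least $2k+1$, weighted Ranking with $\varphi(t)=1-e^{\gamma(t-1)}$ has ratio at least $(1-e^{-\gamma})/\gamma$. With ties broken by a fixed order, no adjustment function gives a ratio above $1-1/e$, even on bipartite graphs.*

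The lower bound exceeds $0.517$, $0.552$ and $0.628$ for odd girth at least $5$, $7$ and $129$, and it tends to $1-1/e$.

**Theorem 1.5 (Edge Weights).** *Let $h$ be the positive step function of Peng and Tang (2026), and let $\kappa=\max h/\min h$. On edge-weighted graphs of odd girth at least $2k+1$, their Harmonic Ranking algorithm with score function $h$ has ratio at least $0.698/(1+\kappa/k)$.*

Our results do not improve the worst-case ratio over all graphs, which may contain many triangles. The constants in Theorems 1.1–1.3 are large, so those statements are asymptotic. Theorem 1.5 uses a computer-assisted inequality of Peng and Tang, stated in Section 5.3. No other proof here relies on computation, apart from the quoted numerical bounds on $\rho$.

## 2 PRELIMINARIES

We fix a maximum weight matching OPT, and also write OPT for the set of nodes it covers. The partner of $u$ in OPT is $u^*$. We write $S+x$ for $S\cup\{x\}$, and $\triangle$ for symmetric difference.

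Fix a list. The *run on $S$* probes the edges of the subgraph induced by $S$. A node is *available* if it belongs to $S$ and is not yet matched. The remainder of a run depends only on its current set of available nodes.

The following invariant is from the proof of Lemma 3.5 of Chan, Chen and Wu (2018); see also Lemma 4.2 of Derakhshan and Yu (2026).

**Lemma 2.1 (One Crucial Node).** *Suppose two runs use the same list, and their available sets differ in exactly one node. Then they differ in exactly one node, called* crucial, *after every later probe. The crucial node $x$ changes only when an edge $xy$ is probed with $y$ available in both runs. In that case $y$ becomes crucial, and is available in the run in which $x$ was not. Node $x$ is unavailable in both runs from then on.*

*Proof.* A probe avoiding $x$ has the same effect in both runs. A probe of $xy$ with $y$ unavailable has no effect in either. Otherwise, $xy$ is accepted in exactly the run in which $x$ is available. ∎

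Hence the matchings of the runs on $S+x$ and $S$ differ by an alternating path that starts at $x$. Its edges appear in list order, and its first edge, if any, belongs to the run on $S+x$. In particular, adding a node never decreases the size of the matching.

Let $F(S)$ be the weight matched by the run on $S$, and let $W(S)=w(S)-F(S)$ be the weight left available. If all weights are at most $1$, Lemma 2.1 gives
$$|W(S+x)-W(S)|\le1,\qquad|F(S+x)-F(S)|\le2.\tag{1}$$

**Fact 2.2 (Only Adjacent Edges Matter).** *Two lists that order the edges at each node in the same way produce the same matching.*

This holds because an edge is accepted exactly when no earlier adjacent edge is.

In the lift of a seeded algorithm, ties are broken first by the fixed order on projections, and then by a fixed order on the two copies of an edge.

**Lemma 2.3 (The Double Cover).** *Let $G$ have odd girth at least $g$.*

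*(a) The distance between $v_L$ and $v_R$ in $\widehat G$ is at least $g$.*

*(b) The graph $\widehat G$ has a matching of weight $2w(\mathrm{OPT})$, and $\nu(\widehat G)\le4\nu(G)$.*

*(c) If both copies of every node $v$ receive the seed $s_v$, then the lift outputs both copies of every edge of $M(G)$, and nothing else.*

*Proof.* A path from $v_L$ to $v_R$ projects to an odd closed walk, which contains an odd cycle. This gives (a).

For (b), take both copies of every edge of OPT. Also, the $2\nu(G)$ nodes of a maximum cardinality matching form a vertex cover of $G$, and their copies form a vertex cover of $\widehat G$.

For (c), the two copies of an edge are disjoint and consecutive in the list. By induction, both are accepted exactly when their projection is. ∎

## 3 BOUNDING THE INTERPLAY OF TWO DISTANT NODES

Fix a bipartite graph with sides $L$ and $R$, weights in $[0,1]$, and an arbitrary list. Let $a\in L$ and $b\in R$ be at distance at least $g$, and let $0<\epsilon\le1/2$.

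Each node of $R\setminus\{b\}$ tosses an independent coin, and is *absent* with probability $\epsilon$ and *present* otherwise. Let $Z$ consist of $L\setminus\{a\}$ and the present nodes. Define
$$\Delta=F(Z+a+b)-F(Z+a)-F(Z+b)+F(Z).$$
Let $q$ be the probability that $a$ is matched in the run on $Z+a$ or $b$ is matched in the run on $Z+b$.

**Lemma 3.1 (Distant Nodes Are Nearly Additive).** *We have $|\mathbb E\,\Delta|\le16q/\sqrt{\epsilon g}$.*

We consider the four runs simultaneously. For $i,j\in\{0,1\}$, run $(i,j)$ is the run on $Z$, with $a$ added if $i=1$ and $b$ added if $j=1$. Let $A_{ij}$ be its current available set, and $W_{ij}$ its final available weight. The total weights cancel in $\Delta$, so
$$D:=W_{11}-W_{10}-W_{01}+W_{00}=-\Delta.$$
By (1), we have $|D|\le2$.

### 3.1 Following the Two Alternating Paths

Let $\alpha$ be the crucial node between runs $(0,0)$ and $(1,0)$. Let $\beta$ be the crucial node between runs $(0,0)$ and $(0,1)$. We call these nodes *tokens*. They start at $a$ and $b$, and each *move* takes a token along one edge.

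By Lemma 2.1, whenever $\alpha\in L$ it is available in run $(1,0)$. Whenever $\beta\in L$ it is available in run $(0,0)$.

Let $T$ be the time at which the total number of moves reaches $g-1$. We set $T=\infty$ if this never happens.

**Claim 3.1.** *Up to and including time $T$,*
$$A_{10}=A_{00}\triangle\{\alpha\},\qquad A_{01}=A_{00}\triangle\{\beta\},\qquad A_{11}=A_{00}\triangle\{\alpha\}\triangle\{\beta\}.$$
*If $T=\infty$, then $D=0$.*

*Proof.* We use induction on the probes. Before any probe at a time $t\le T$, the tokens are at distance at least $2$. So the probed edge contains at most one token.

If it contains neither, all four runs act alike. If it contains $\alpha$, the availability of its ends depends only on $i$. Then runs $(i,0)$ and $(i,1)$ act alike and still differ exactly in $\beta$. The case of $\beta$ is symmetric.

If $T=\infty$, the identities hold at the end with $\alpha\ne\beta$, and the final weights cancel. ∎

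**Revealing the Coins.** We reveal the coin of $y\in R\setminus\{b\}$ the first time an edge $xy$ is probed with $x$ available in at least one of the four runs. Until then, $y$ is unmatched in every run.

Let $\mathcal F_t$ be the information revealed by the first $t$ probes. Given $\mathcal F_t$, the unrevealed coins are independent and have their original distribution.

**Definition 3.2 (Trials and Skips).** A probe of $xy$ at a time $t\le T$ is a *trial* if $x\in L$ is a token and the coin of $y$ is revealed at this probe. A trial is a *skip* if $y$ turns out to be absent.

Whether a probe is a trial is determined by $\mathcal F_{t-1}$. Given the past, a trial is a skip with probability $\epsilon$.

**Claim 3.2.** *Up to time $T$, every move of a token from $L$ to $R$ is a trial.*

*Proof.* Suppose $y$ is revealed to be present when $xy$ is probed. By Claim 3.1, either $x$ is available in all four runs or $x$ is a token. In the first case, $y$ is matched in all four runs. In the second, the token moves to $y$.

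Once a token leaves a node, that node is unavailable in all four runs. So each revealed node of $R$, and also $b$, is either a token or unavailable in all four runs.

A token can move only to a node that is available in all four runs. If that node is in $R$, its coin was therefore unrevealed. ∎

### 3.2 Charging Skips to Two Bounded Martingales

Define
$$D_t=\mathbb E[D\mid\mathcal F_t],\qquad X_t=\mathbb E[W_{11}-W_{10}\mid\mathcal F_t],\qquad Y_t=\mathbb E[W_{10}-W_{00}\mid\mathcal F_t].$$
By (1), the martingales $X_t$ and $Y_t$ take values in $[-1,1]$.

**Lemma 3.3 (A Skip Exposes the Interplay).** *If the probe at time $t$ is a skip of $\alpha$, then $X_t-X_{t-1}=(1-\epsilon)D_t$. If it is a skip of $\beta$, then $Y_t-Y_{t-1}=-(1-\epsilon)D_t$.*

*Proof.* Condition on $\mathcal F_{t-1}$, and let $xy$ be the probed edge. Superscripts "abs" and "pres" denote values in the two outcomes of the coin of $y$. We couple the two outcomes by using the same values for all other unrevealed coins.

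Suppose $x=\alpha$. Then $x$ is available exactly in the runs with $i=1$.

- If $y$ is present, run $(1,j)$ accepts $xy$, and afterwards neither $x$ nor $y$ is available in it.
- If $y$ is absent, neither $x$ nor $y$ is available in run $(0,j)$.

By Claim 3.1, these two available sets agree on all other nodes. Hence $W_{1j}^{\rm pres}=W_{0j}^{\rm abs}$ for both values of $j$. It follows that
$$X_t^{\rm abs}-X_t^{\rm pres}=\mathbb E\big[(W_{11}^{\rm abs}-W_{10}^{\rm abs})-(W_{01}^{\rm abs}-W_{00}^{\rm abs})\mid\mathcal F_{t-1}\big]=D_t^{\rm abs}.$$
Since $X_{t-1}=\epsilon X_t^{\rm abs}+(1-\epsilon)X_t^{\rm pres}$, the first statement follows.

Suppose $x=\beta$. Then $x$ is available exactly in the runs with $j=0$. The same reasoning gives $W_{i0}^{\rm pres}=W_{i1}^{\rm abs}$ for both values of $i$. Hence $Y_t^{\rm abs}-Y_t^{\rm pres}=-D_t^{\rm abs}$, and the second statement follows. ∎

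**Proof of Lemma 3.1.** Let $\sigma$ be the time of the first move. Then $\Pr[\sigma<\infty]=q$, and $D=0$ if $\sigma=\infty$. So it suffices to show that $|D_\sigma|\le16/\sqrt{\epsilon g}$ whenever $\sigma<\infty$. This is immediate for $g<8$, so assume $g\ge8$. All probabilities below are conditional on $\mathcal F_\sigma$.

Let $\tau_1<\tau_2<\cdots$ be the times of the skips after $\sigma$, with $\tau_r=\infty$ if there are fewer than $r$ of them. Martingale increments are orthogonal, so the squared increments of each of $X$ and $Y$ have expected sum at most $1$. Lemma 3.3 therefore gives
$$\sum_r\mathbb E\big[D_{\tau_r}^2\mathbf 1(\tau_r<\infty)\big]\le\frac{2}{(1-\epsilon)^2}\le8.\tag{2}$$

Let $m=\lceil g/4\rceil$ and $J=\lceil\epsilon m/2\rceil$. For each $r\le J$,
$$D_\sigma=\mathbb E\big[D_{\tau_r}\mathbf 1(\tau_r<\infty)\big]+\mathbb E\big[D\,\mathbf 1(\tau_r=\infty)\big].\tag{3}$$

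We first bound the last term. If $D\ne0$, then $T<\infty$ by Claim 3.1, so there are $g-2$ moves in $(\sigma,T]$. Each token alternates sides. Hence at least $(g-4)/2\ge g/4$ of these moves go from $L$ to $R$, and by Claim 3.2 there are at least $m$ trials after $\sigma$.

If also $\tau_r=\infty$, then fewer than $\epsilon m/2$ of the first $m$ trials are skips. By Chebyshev's inequality for the binomial distribution, this has probability at most $4/(\epsilon m)$. Since $|D|\le2$, the last term of (3) is at most $8/(\epsilon m)$ in absolute value.

Now average (3) over $r\le J$, and apply Cauchy–Schwarz and (2) to the first term:
$$|D_\sigma|\le\sqrt{\frac8J}+\frac{8}{\epsilon m}\le\frac4{\sqrt{\epsilon m}}+\frac8{\epsilon m}.$$
If $\epsilon m\ge4$, this is at most $8/\sqrt{\epsilon m}$. Otherwise, $|D_\sigma|\le2\le8/\sqrt{\epsilon m}$. As $m\ge g/4$, the lemma follows. ∎

## 4 COMPARING A GRAPH WITH ITS DOUBLE COVER

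### 4.1 Interpolating between Equal and Independent Seeds

We prove Theorem 1.1. Condition on the shared randomness, scale so that $w_{\max}=1$, and write $\nu=\nu(G)$. Both expectations in the theorem lie in $[0,4\nu]$, counting the factor $\frac12$. So we may assume $g\ge512$. Set $\epsilon=4g^{-1/3}\le1/2$.

For $p\in[0,1]$, consider the following experiment on $\widehat G$.

1. Each node $v$ of $G$ is *split* independently with probability $p$. The copies of a split node draw independent seeds. The copies of any other node draw one common seed.
2. Each node $v_R$ is independently absent with probability $\epsilon$.

Let $f(p)$ be the expected matched weight.

**Lemma 4.1 (Deletion Is Cheap).** *We have $|f(0)-2\,\mathbb E\,w(M(G))|\le16\epsilon\nu$ and $|f(1)-\mathbb E\,w(M(\widehat G))|\le16\epsilon\nu$.*

*Proof.* Fix the seeds. Reveal the coin of a right node the first time it is probed with an available neighbor. Let $B$ be the set of nodes revealed to be absent.

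Each revelation adds a node to $B$ with probability $\epsilon$, and otherwise adds an edge to the matching. By Lemma 2.3(b),
$$\mathbb E|B|\le\frac{\epsilon}{1-\epsilon}\cdot4\nu\le8\epsilon\nu.$$

Absent nodes outside $B$ are never probed with an available neighbor. So deleting only $B$ produces the same matching. By (1), its weight is within $2|B|$ of the weight matched with no deletion. This proves the second bound, and the first follows with Lemma 2.3(c). ∎

**Lemma 4.2 (Splitting Is Cheap).** *For all $p$, we have $|f'(p)|\le512\nu/\sqrt{\epsilon g}$.*

*Proof.* The expected weight is multilinear in the splitting probabilities of the individual nodes. Hence $f'(p)=\sum_vd_v$, where $d_v$ is the expected weight given that $v$ is split, minus the expected weight given that it is not.

Fix $v$, and put $a=v_L$ and $b=v_R$. Let $Z$ be the set of the other nodes that are not absent, and define $\Delta$ as in Section 3.

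Each of $F(Z)$, $F(Z+a)$ and $F(Z+b)$ depends on at most one of the seeds of $a$ and $b$. So their expectations do not depend on whether $v$ is split. Since $b$ is present with probability $1-\epsilon$,
$$d_v=(1-\epsilon)\big(\mathbb E[\Delta\mid v\text{ split}]-\mathbb E[\Delta\mid v\text{ not split}]\big).$$

Define
$$q_v=\Pr[a\text{ is matched on }Z+a]+\Pr[b\text{ is matched on }Z+b].$$
This quantity also does not depend on whether $v$ is split. By Lemma 2.3(a), Lemma 3.1 applies for every fixed choice of all the seeds. Averaging over the seeds gives
$$|d_v|\le32(1-\epsilon)q_v/\sqrt{\epsilon g}.$$

Suppose $a$ is matched on $Z+a$. On $Z+a+b$, either $b$ is matched, or the matching is unchanged and $a$ is matched. The same holds with $a$ and $b$ exchanged. Therefore $(1-\epsilon)q_v$ is at most twice the probability that the experiment matches a copy of $v$.

The experiment matches at most $8\nu$ nodes. So $\sum_v(1-\epsilon)q_v\le16\nu$, and the lemma follows. ∎

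**Proof of Theorem 1.1.** By Lemmas 4.1 and 4.2,
$$\big|2\,\mathbb E\,w(M(G))-\mathbb E\,w(M(\widehat G))\big|\le32\epsilon\nu+\frac{512\nu}{\sqrt{\epsilon g}}=384\,\nu g^{-1/3}.\qquad∎$$

**Remark.** The factor $g^{-1/3}$ cannot be replaced by $o(1/g)$. Take an odd cycle $v,x_1,\dots,x_{g-1}$ with unit weights. A random bit of $v$ decides which of its two edges is probed first. After these two edges, probe the path $x_1,\dots,x_{g-1}$ from both ends inward. Exactly one node of $G$ stays unmatched. In $\widehat G$, two nodes stay unmatched if the two bits agree, and none otherwise. The difference in Theorem 1.1 is thus $1/2=\nu(G)/(g-1)$.

### 4.2 Performance Ratio of Individual Algorithms

**Proof of Theorem 1.2.** We first check that the lift of each algorithm is the same algorithm, run on the bipartite graph $\widehat G$. Times are compared lexicographically.

— *Ranking.* The time of $uv$ is $(\min\{s_u,s_v\},\max\{s_u,s_v\})$, and the lift draws independent uniform ranks.

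— *RDO.* The seed is a uniform decision time. If $s_u<s_v$, the time of $uv$ is $s_u$ followed by the position of $v$ in the preference order of $u$. Both copies of $u$ inherit that order.

— *MRG.* This is the same as RDO, except that the preference order is part of the seed.

— *Fully online Ranking.* If $u$ has the earlier deadline, the time of $uv$ is that deadline followed by $s_v$. The two copies of $u$ share a deadline, but no edge at $u_L$ meets an edge at $u_R$. By Fact 2.2, we may give them consecutive deadlines instead.

By Lemma 2.3(b), it follows that $\mathbb E|M(\widehat G)|\ge2\rho\,\nu(G)$. With unit weights $w(M)=2|M|$, so Theorem 1.1 gives the lower bound in (a). The upper bound holds because bipartite graphs have infinite odd girth.

For (b), let $g=\lceil(192/\delta)^3\rceil$. Take a maximal family of node-disjoint odd cycles shorter than $g$, and let $X$ be the set of their nodes. Then $G-X$ has odd girth at least $g$.

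Adding nodes never shrinks the greedy matching, so (a) gives
$$(\rho-\delta)\nu(G)\ge\mathbb E|M(G)|\ge\mathbb E|M(G-X)|\ge(\rho-\delta/2)(\nu(G)-|X|).$$
Hence $|X|\ge\delta\nu(G)/2$. The family therefore has at least $\delta\nu(G)/(2g)$ cycles. ∎

### 4.3 Optimal Performance Ratio

An optimal bipartite algorithm need not draw independent seeds at the nodes. We make it do so by random relabeling.

**Lemma 4.3 (Relabeling).** *For every $(V,w)$ and every $\eta>0$, there is an oblivious algorithm such that, on every graph $G$ on $V$ of odd girth at least $g$,*
$$\mathbb E\,w(M(G))\ge(\beta_\infty-\eta)\,w(\mathrm{OPT})-192\,w_{\max}\nu(G)g^{-1/3}.$$
*For unit weights, $\beta_\infty$ can be replaced by $\beta^U_\infty$.*

*Proof.* Let $N\ge2|V|/\eta$ and $V'=V\times\{1,\dots,N\}$, where $(v,i)$ has weight $w_v$. Take an algorithm for $V'$ with ratio at least $\beta_\infty-\eta/2$ on bipartite graphs, and use its random list as the shared randomness.

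The seed of $v$ is a uniform label $s_v\in\{1,\dots,N\}$. The time of $uv$ is the position of the pair $\{(u,s_u),(v,s_v)\}$ in the shared list.

In the lift, the two copies of every node get different labels with probability at least $1-\eta/2$. Any such choice of labels embeds $\widehat G$ as a bipartite graph on $V'$, with the remaining nodes isolated. The lift is then a run of the chosen algorithm on this graph, and the list is independent of the labels. Hence
$$\mathbb E\,w(M(\widehat G))\ge(\beta_\infty-\eta)\cdot2w(\mathrm{OPT}).$$
Now apply Theorem 1.1. ∎

**Proof of Theorem 1.3.** The upper bounds are immediate. For unit weights $w(\mathrm{OPT})=2\nu(G)$, so Lemma 4.3 gives the lower bound as $\eta\to0$.

For arbitrary weights, we separate the weight scales by the shifting technique, as Gupta and Peng (2013) do for edge weights. Let $K\ge2$ be an integer. A node of positive weight has *level* $\lfloor\log_Kw_v\rfloor$.

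Choose a uniformly random residue modulo $K$, and set aside the nodes whose level has that residue. The other levels form blocks of $K-1$ consecutive levels. Let $V_1,V_2,\dots$ be the non-empty sets of nodes in these blocks, from heaviest to lightest. Two properties hold.

- Weights within one set differ by a factor of at most $K^K$.
- For $i<j$, every weight in $V_j$ is at most $K^{i-j}$ times every weight in $V_i$.

The algorithm works in phases. Let $w^{(j)}$ agree with $w$ on $V_j$ and be zero elsewhere. Phase $j$ lists the not yet listed pairs that meet $V_j$. It orders them by Lemma 4.3 for the weights $w^{(j)}$, using fresh randomness. Any remaining pairs are listed at the end.

Let $G_j$ consist of the edges that meet $V_j$ and have both ends available at the start of phase $j$. None of these edges was probed earlier. So phase $j$ is a run of the algorithm of Lemma 4.3 on $G_j$, which has odd girth at least $g$.

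Let $P_j$ be the $w^{(j)}$-weight matched in phase $j$, and let $O_j$ be the optimum of $G_j$ under $w^{(j)}$. Every edge of $G_j$ meets $V_j$, so $\nu(G_j)\max_{v\in V_j}w_v\le K^KO_j$. Hence
$$\mathbb E[P_j\mid G_j]\ge\beta'O_j,\qquad\text{where }\beta'=\beta_\infty-\eta-192K^Kg^{-1/3}.$$

Each edge matched in a phase $i<j$ contains a node of $V_i$. It destroys at most two edges of OPT, which together contain at most four nodes of $V_j$. Therefore
$$O_j\ge w(\mathrm{OPT}\cap V_j)-4\sum_{i<j}K^{i-j}P_i.$$

Each node of positive weight is set aside with probability $1/K$, and $\sum_iP_i\le w(\mathrm{OPT})$. Summing over $j$ gives
$$\mathbb E\sum_jO_j\ge\Big(1-\frac5{K-1}\Big)w(\mathrm{OPT}).$$
So the ratio is at least $\beta'-5/(K-1)$.

For large $g$, take $K=\lfloor\ln g/(4\ln\ln g)\rfloor$, so that $K^K\le g^{1/4}$. Letting $\eta\to0$ completes the proof. ∎

## 5 EXPLICIT RATIOS FOR THE WEIGHTED CASE

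Bipartite primal-dual analyses use the fact that a node $u$ does no worse in $G$ than in $G-u^*$. We bound the total amount by which this fails.

### 5.1 Counting the Loss Caused by Optimal Partners

**Definition 5.1 (Consistent Utility).** Fix a list. Suppose each end $x$ of each edge $e$ has a utility $U(x,e)\ge0$. The utility is *consistent* if, whenever $e=xy$ is probed before $e'=yz$,
$$U(y,e)\ge U(y,e')\qquad\text{and}\qquad U(x,e)\ge U(z,e').$$

For an induced subgraph $H$, let $U_v(H)=U(v,e)$ if the run on $H$ matches $v$ by $e$. Let $U_v(H)=0$ if that run does not match $v$. The *loss* of $u\in\mathrm{OPT}$ is
$$\ell_u=\big(U_u(G-u^*)-U_u(G)\big)^+.$$

Huang et al. (2020) introduced the idea of compensating a node that another node prevents from being matched. Derakhshan and Yu (2026) observed that, at large odd girth, such a node has many blockers. The next lemma turns this observation into a deterministic inequality that covers all partial losses as well.

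**Lemma 5.2 (Every Loss Is Repeated $k$ Times).** *If $G$ has odd girth at least $2k+1$ and the utility is consistent, then*
$$\sum_{u\in\mathrm{OPT}}\ell_u\le\frac1k\sum_{v\in V}U_v(G).$$

*Proof.* For a node $x$, let $x=u_0,u_1,u_2,\dots$ be the alternating path between the runs on $G$ and $G-x$. Nodes off the path have the same utility in both runs. A node of odd index is matched earlier in $G$, so it does not gain from the removal of $x$.

For $j\ge1$, consistency gives
$$U_{u_{2j}}(G)\le U_{u_{2j}}(G-x)\le U_{u_{2j-2}}(G).$$
So the gains telescope:
$$\sum_{v}\big(U_v(G-x)-U_v(G)\big)^+\le U_x(G).\tag{4}$$

Now suppose $\ell_u>0$, and take $x=u^*$. Then $u=u_{2j}$ for some $j\ge1$. The path from $u^*$ to $u$ and the edge $uu^*$ form a cycle of length $2j+1$. Hence $j\ge k$.

Fix $i<j$, and consider the moment just after $u_{2i}u_{2i+1}$ is probed. In the run on $G-u^*$, the available set is that of the run on $G$ together with $u_{2i+1}$. The same is true of the run on $G-u_{2i}$, because $u_{2i}$ was unmatched in $G$ until this probe.

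These two runs therefore agree from this moment on. In particular, both later accept $u_{2j-1}u_{2j}$, so
$$U_u(G-u_{2i})-U_u(G)=\ell_u.$$
Thus $\ell_u$ appears on the left side of (4) for at least $k$ different nodes $x$. Summing (4) over all $x$ proves the lemma. ∎

### 5.2 Performance Ratio of Weighted Ranking

**Proof of Theorem 1.4.** We use the gain sharing of Devanur et al. (2013). Let $p_v=\varphi(s_v)w_v$ and $U(x,xy)=p_y$. The edges at a node are probed in non-increasing order of the adjusted weight of the other end. So this utility is consistent.

Let $r_v=w_v-p_v$ if $v$ is matched, and $r_v=0$ otherwise. By Lemma 5.2,
$$w(M(G))=\sum_vr_v+\sum_vU_v(G)\ge\sum_{u\in\mathrm{OPT}}\Big(r_u+\frac1\gamma\,U_{u^*}(G-u)\Big).\tag{5}$$

Fix $u\in\mathrm{OPT}$ with $w_u>0$, and fix all seeds other than $s_u$. This determines $c=U_{u^*}(G-u)$.

If $u$ is unmatched, the runs on $G$ and $G-u$ produce the same matching. Then $u^*$ is matched before $uu^*$ is probed, so $c\ge p_u$. Hence $u$ is matched whenever $p_u>c$.

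Let $\theta$ be the least $t\in[0,1]$ with $\varphi(t)w_u\le c$. Then
$$\mathbb E[r_u]+\frac c\gamma\ge w_u\int_0^\theta e^{\gamma(t-1)}dt+\frac{w_u}{\gamma}\big(1-e^{\gamma(\theta-1)}\big)=\frac{1-e^{-\gamma}}{\gamma}\,w_u.$$
Substituting this into (5) gives the lower bound.

For the upper bound, take a bipartite graph with weight $0$ on the left and weight $1$ on the right. For any $\varphi$, the left nodes appear in the fixed tie-breaking order. By Fact 2.2, the algorithm is equivalent to one in which the left nodes arrive in that order, and each takes its first available neighbor in a random order of the right side.

This is an online bipartite matching algorithm with adversarial arrivals. No such algorithm has ratio above $1-1/e$ (Karp et al. 1990). ∎

### 5.3 Performance Ratio for Edge Weights

Here each pair has a known weight $w_{uv}\ge0$, and the objective is the total weight of the matched edges.

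Let $h:[0,1)\to(0,\infty)$ be non-increasing and right-continuous. Harmonic Ranking draws independent uniform ranks $s_v\in[0,1)$. It probes pairs by decreasing priority
$$\pi_{uv}=w_{uv}\,\frac{h(s_u)h(s_v)}{h(s_u)+h(s_v)},$$
and we break ties by a fixed order.

Put $\psi(x,y)=h(y)/(h(x)+h(y))$ for $x,y<1$, and $\psi(x,1)=0$. Call measurable functions $a,b:[0,1]\to[0,1]$ *compatible* if the regions $\{y>a(x)\}$ and $\{x>b(y)\}$ of the unit square are disjoint up to a null set. Define
$$I_{a,b}(x,y)=\begin{cases}\psi(x,a(x))+\psi(y,b(y))&\text{on the union of the two regions,}\\1&\text{elsewhere.}\end{cases}$$

**Fact 5.3 (Peng and Tang 2026, Sections 4–6).** *There is a positive, non-increasing, right-continuous step function $h$ with 240 steps such that $\iint I_{a,b}\ge0.698$ for all compatible $a,b$.*

**Proof of Theorem 1.5.** The utility $U(x,e)=\pi_e$ is consistent. Give each node the gain $\lambda_v=U_v(G)/h(s_v)$. The gains of the two ends of a matched edge sum to its weight, so $\sum_v\lambda_v$ is the weight ALG of the output.

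Fix $uv\in\mathrm{OPT}$ and all ranks except $x=s_u$ and $y=s_v$. We repeat the cutoff argument of Peng and Tang, to check that it does not use bipartiteness. Exactly one of three events occurs: $uv$ is accepted, $u$ is matched while $v$ is still available, or $v$ is matched while $u$ is still available.

Suppose the second event occurs, and $u$ is matched by the edge $e$. Then $e$ precedes $uv$, and $e$ is also the edge of $u$ in the run on $G-v$.

Increasing $y$ can only delay the edges at $v$ relative to the other edges. Those that still precede $e$ are still rejected, so the event persists. Up to a null set, it therefore has the form $\{y>a(x)\}$.

If $a(x)<1$, then $\pi_e\ge\pi_{uv}$ for every $y>a(x)$. Right-continuity gives
$$U_u(G-v)\ge h(x)\,\psi(x,a(x))\,w_{uv}.$$
This also holds trivially when $a(x)=1$. Its left side does not depend on $y$, so for every $y$,
$$\lambda_u+\frac{\ell_u}{\min h}\ge\psi(x,a(x))\,w_{uv}.$$

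Symmetrically, the third event has the form $\{x>b(y)\}$, with the corresponding bound for $v$. The functions $a,b$ are compatible. When $uv$ is accepted, $\lambda_u+\lambda_v=w_{uv}$. Hence, almost everywhere,
$$\lambda_u+\lambda_v+\frac{\ell_u+\ell_v}{\min h}\ge I_{a,b}(x,y)\,w_{uv}.$$

By Lemma 5.2, we have $\sum_u\ell_u\le(\max h)\,\mathrm{ALG}/k$. Take expectations, apply Fact 5.3, and sum over the edges of OPT. This gives
$$\Big(1+\frac\kappa k\Big)\,\mathbb E[\mathrm{ALG}]\ge0.698\sum_{uv\in\mathrm{OPT}}w_{uv}.\qquad∎$$
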